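# MODIFIED INEXACT NEWTON METHODS CAN DIVERGE FOR EVERY CHOICE OF JACOBIAN POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified inexact Newton method of Huang and Abduwali evaluates the Jacobian at a predicted point instead of the current iterate. We ask what can be gained when this point is chosen freely, even with knowledge of the solution. For every $n\ge3$ and every bound $\eta<1$ on the forcing terms, we construct a real-analytic bi-Lipschitz map of $R^n$ with Lipschitz derivative on which the iteration diverges for every choice of points, from all distant initial guesses outside one orthant. Divergence persists if each iteration takes a convex combination of $n-1$ such steps. This is sharp, since a convex combination of $n$ exact steps can always reach the solution. We also show that, with exact linear solves and fewer than $n$ Jacobians per step, no choice of points guarantees a local order above two when the derivative is only assumed Lipschitz. Three explicit examples are given.

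AMS Mathematics Subject Classification: 65H10, 49M15, 26B10.

*Key words and phrases*: Modified inexact Newton method, Semi-local convergence, Mean value theorem, Convex integration.

## 1. Introduction

We study iterative methods for a system

$$F(x)=0, \tag{1.1}$$

where $F:R^n\to R^n$ is continuously differentiable. Norms are Euclidean, and $x^{(j)}$ is the $j$-th component of $x$.

The inexact Newton method [4] permits a relative residual in the Newton equation. If we also move the point at which the Jacobian is evaluated, we obtain the following scheme.

**Algorithm 1.1: Inexact Newton method with a free Jacobian point**

1. Fix a starting point $x_0$ and a bound $\eta\in[0,1)$ on the forcing terms.
2. For $k=0,1,\dots$:

   2.1. Select a point $\hat x_k\in R^n$.

   2.2. Compute $s_k$ with
   $$F'(\hat x_k)s_k=-F(x_k)+r_k,\qquad \|r_k\|\le\eta\|F(x_k)\|. \tag{1.2}$$

   2.3. Put $x_{k+1}=x_k+s_k$.

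Familiar choices of the point include:

1. $\hat x_k=x_k$ (Newton method) and $\hat x_k=x_0$ (chord method) [14].
2. $\hat x_k=x_k-\frac12F'(x_k)^{-1}F(x_k)$ (midpoint method) [7].
3. $\hat x_k=x_k-\frac12F'(\hat x_{k-1})^{-1}F(x_k)$ (King–Werner method) [17].
4. $\hat x_k=x_k-F'(\hat x_{k-1})^{-1}F(x_k)$, proposed by Huang and Abduwali [9].

Let $L$ be a Lipschitz constant of $F'$, let $\gamma$ bound the inverse Jacobians, and put $h=L\gamma^2\|F(x_0)\|$. On a sufficiently large domain, the semi-local theorem [9, Theorem 3.3] gives convergence for the last choice when

$$\frac h2\left[(2+\eta)^2+1\right]+\eta<1. \tag{1.3}$$

For exact solves this reads $h<2/5$. The same paper gives an affine invariant version and a criterion for convergence of order two.

The method of [9] is motivated by a picture in one dimension: a tangent at another point may give a better slope. For $n=1$ this idea has no limit. By the mean value theorem, some tangent reaches the solution in one step, however large $h$ is. It is natural to ask whether, for systems too, a good enough choice of $\hat x_k$ removes (1.3) or raises the order at will.

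Earlier impossibility results do not answer this question. Some restrict the rule that generates the iterates: McMullen [13] treats rational iterations for polynomials, and Wasilkowski [16] treats stationary iterations using linear information. Others count evaluations, as do the recent order bounds of Colbrook [2] and Castro Marín [1] and the complexity bounds of Yudin and Gasnikov [18]. None of them limits a choice made with complete knowledge of $F$.

The closest earlier result known to us is the mean value theorem of McLeod [12]. It expresses an increment of a curve in $R^n$ by a convex combination of $n$ derivatives, and curves such as the helix show that one derivative does not suffice. However, missing the solution in one step is far from divergence. For a triangular system with uniformly bounded inverse Jacobian, the scalar mean value theorem solves one more equation at each step, so Algorithm 1.1 can terminate after $n$ steps.

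In this paper we prove the following.

- For $n\ge3$, no choice of Jacobian points removes the smallness condition, even if each iteration takes a convex combination of $n-1$ steps (Theorem 3.4). With $n$ steps the condition disappears (Proposition 2.1).
- For exact solves and $n\ge5$, the best choice of a single point raises the constant $2/5$ to a number between $4$ and $10^4$ (Proposition 2.1 and Example 1).
- For exact solves with fewer than $n$ Jacobians per step, the guaranteed local order is at most two for Lipschitz $F'$ and at most three for Lipschitz $F''$ (Theorem 3.6).

The main construction uses corrugations, as in the work of Kuiper [11] and the convex integration of Gromov [8]. Turning a vector field by diffeomorphisms close to the identity is also the idea of the compression theorem of Rourke and Sanderson [15]. We prove everything that we need of this technique.

Section 2 describes the class of methods and what the best choices achieve. Section 3 contains the divergence theorem, its affine invariant version and the order bound. Section 4 gives three explicit examples, and Section 5 lists what remains open.

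## 2. A class of modified inexact Newton methods

We enlarge Algorithm 1.1 by allowing several Jacobian points.

**Algorithm 2.1: Modified inexact Newton method with $m$ points**

1. Fix a starting point $x_0$ and a bound $\eta\in[0,1)$.
2. For $k=0,1,\dots$:

   2.1. Select points $\hat x_{k,1},\dots,\hat x_{k,m}\in R^n$ and weights $w_{k,i}\ge0$ with $\sum_iw_{k,i}=1$.

   2.2. For each $i$, compute $s_{k,i}$ with
   $$F'(\hat x_{k,i})s_{k,i}=-F(x_k)+r_{k,i},\qquad\|r_{k,i}\|\le\eta\|F(x_k)\|. \tag{2.1}$$

   2.3. Put $x_{k+1}=x_k+\sum_iw_{k,i}s_{k,i}$.

A *run* is any sequence produced in this way. The points, weights and residuals may depend on $F$ and on its zero in any manner. A run is *exact* if all residuals vanish.

**Remark 2.1.** The case $m=1$ is Algorithm 1.1. Exact runs include those of every $m$-stage Runge–Kutta method with nonnegative weights, explicit or implicit, taking one unit step for $\dot x=-F'(x)^{-1}F(x_k)$. A step length in $[1-\eta,1+\eta]$ can be absorbed in the residual.

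Some of our results cover other ways of combining Jacobians.

**Definition 2.1.** A step $s$ from $x$ is *consistent* with the points $\hat x_1,\dots,\hat x_m$ if $\zeta^Ts=-\ell^TF(x)$ for all vectors $\ell,\zeta$ such that $\ell^TF'(\hat x_i)=\zeta^T$ for every $i$.

Thus a consistent step solves each scalar linearized equation on which the $m$ Jacobians agree. Write $A_i=F'(\hat x_i)$. Exact steps of Algorithm 2.1 are consistent. So are the quadrature steps $-(\sum_iw_iA_i)^{-1}F(x)$ of [7], for any real weights with sum one, and Jarratt's step $-\frac12(3A_2-A_1)^{-1}(3A_2+A_1)A_1^{-1}F(x)$ [10], whenever they are defined.

We use two classical theorems.

- Hadamard's theorem [14, 5.3.10]: a $C^1$ map of $R^n$ whose Jacobian has a uniformly bounded inverse is a diffeomorphism onto $R^n$.
- Fenchel's theorem [5, Theorem 18]: each point in the convex hull of a compact connected subset of $R^n$ is a convex combination of $n$ points of that subset.

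The next statement combines McLeod's argument with the usual midpoint estimate. It is included to show that our bounds are sharp.

**Proposition 2.1.** *Let $F:R^n\to R^n$ be $C^1$ with $\|F'(x)^{-1}\|\le\gamma$ for all $x$, and let $x^*$ be its zero.*

*(i) For $m=n$ and every $x_0$, some exact run has $x_1=x^*$.*

*(ii) If $F'$ is $L$-Lipschitz, then for $m=1$ some exact run satisfies $\|F(x_{k+1})\|\le\frac14L\gamma^2\|F(x_k)\|^2$. It converges to $x^*$ if $h<4$. If $F''$ is also Lipschitz, the convergence is at least cubic.*

*Proof.* (i) Put $y(t)=F^{-1}(tF(x_0))$. Then

$$x^*-x_0=-\int_0^1F'(y(t))^{-1}F(x_0)\,dt.$$

The range of the integrand is compact and connected, and its convex hull contains the integral. Apply Fenchel's theorem.

(ii) The map $y\mapsto x_k-\frac12F'(y)^{-1}F(x_k)$ is continuous and bounded, so it has a fixed point $\hat x_k$ by Brouwer's theorem. Then $\hat x_k=x_k+s_k/2$ and

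$$F(x_{k+1})=\int_0^1\left[F'(x_k+ts_k)-F'(x_k+s_k/2)\right]s_k\,dt.$$

This has norm at most $L\|s_k\|^2/4$, and it is $O(\|s_k\|^3)$ if $F''$ is Lipschitz. Both $\|s_k\|$ and $\|x_k-x^*\|$ are at most $\gamma\|F(x_k)\|$, which gives the assertions. □

## 3. Limits of semi-local and local convergence

**Definition 3.1.** A $C^\infty$ map $P:R^n\to R^n$ is *tame* if its derivatives of each positive order are bounded and $P'$ has a uniformly bounded inverse. A *field* is a $C^\infty$ map $X:R^n\to R^n$ that is bounded together with its derivatives of each order. We write $[X]$ for the closure of its range, and $P_*X=(P'X)\circ P^{-1}$.

Tame maps are bi-Lipschitz diffeomorphisms, and they form a group under composition. If $P$ is tame and $X$ is a field, then $P_*X$ is a field, and this operation respects composition. We call a tame map $P$ a *displacement* if $P(y)-y$ is bounded. Compositions of displacements are displacements.

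We fix the following notation.

- $U_l$ is the open set of vectors having at least $l$ negative components.
- $\omega=n^{-1/2}(1,\dots,1)^T$ and $Q=I-\omega\omega^T$.
- For $n\ge3$, $\Pi$ is a two-dimensional subspace of $\omega^\perp$, identified isometrically with the complex plane.
- $\beta_1,\beta_2,\dots,\beta_n$ are smooth nonnegative $2\pi$-periodic functions with mean one and pairwise disjoint supports, and $\sigma_j=1-\beta_j$.

Each $\sigma_j$ has mean zero, and for each $\theta$ at most one of the numbers $\sigma_j(\theta)$ differs from $1$.

The first lemma is the standard corrugation step, written for diffeomorphisms.

**Lemma 3.1.** *Let $a\in R^n$ be nonzero. Let $v:R^n\times R\to a^\perp$ be smooth, and $2\pi$-periodic with mean zero in its second variable. Let $X$ be a field and $U$ an open set such that*

$$\xi+(a^T\xi)\,v(\xi,\theta)\in U\qquad\text{for all }\xi\in[X],\ \theta\in R. \tag{3.1}$$

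*Then $[P_*X]\subset U$ for some displacement $P$.*

*Proof.* The function $W(\xi,\theta)=\int_0^\theta v(\xi,t)\,dt$ is periodic in $\theta$. For $\delta>0$ put

$$P(y)=y+\delta\,W\big(X(y),a^Ty/\delta\big).$$

Then $P(y)-y$ is bounded together with its derivatives of each order. Uniformly in $y$,

$$P'(y)=I+v\big(X(y),a^Ty/\delta\big)a^T+O(\delta).$$

Since $a^Tv=0$, the matrix $I+va^T$ has the uniformly bounded inverse $I-va^T$. Hence $P$ is a displacement for small $\delta$. The vectors in (3.1) form a compact subset of $U$, and $P'(y)X(y)$ is within $O(\delta)$ of that subset. □

The next lemma moves a field out of the nonnegative orthant. Its loop is the Bessel function loop familiar from isometric embedding [3].

**Lemma 3.2.** *Let $n\ge3$ and $\Lambda\ge1$. Suppose that $X$ is a field with*

$$[X]\subset\{\alpha\omega+u:\ |\alpha|\le\Lambda,\ u\in\Pi,\ \|u\|=1\}.$$

*Then $[P_*X]\subset U_1$ for some displacement $P$.*

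*Proof.* The mean of $e^{\mathrm ib\sin\theta}$ over a period is the Bessel function $J_0(b)$. We have $J_0(0)=1$ and $J_0\le1$, and $J_0$ has a positive zero. So we may choose $b_*>0$ such that $J_0>0$ on $[0,b_*]$ and $J_0(b_*)<1/(\sqrt n\Lambda)$.

Let $b:R\to[0,b_*]$ be smooth, with $b(\alpha)=0$ for $\alpha\le1/(2\sqrt n)$ and $b(\alpha)=b_*$ for $\alpha\ge1/\sqrt n$. For $\xi\in R^n$, let $\alpha=\omega^T\xi$ and let $u$ be the orthogonal projection of $\xi$ on $\Pi$. Define

$$z(\alpha,\theta)=\frac{e^{\mathrm ib(\alpha)\sin\theta}}{J_0(b(\alpha))},\qquad v(\xi,\theta)=\frac{z(\alpha,\theta)-1}{\alpha}\,u,$$

with $v=0$ for $\alpha\le1/(2\sqrt n)$. Then $v$ is smooth, has mean zero and takes values in $\omega^\perp$.

For $\xi\in[X]$ we have $\xi+\alpha v=\alpha\omega+zu$. The norm of this vector is at least $1/J_0(b(\alpha))$, which exceeds $\sqrt n\,\alpha$ both for $\alpha<1/\sqrt n$ and for $1/\sqrt n\le\alpha\le\Lambda$. The sum of its components is $\sqrt n\,\alpha$. The norm of a nonnegative vector is at most the sum of its components, so this vector lies in $U_1$. Apply Lemma 3.1 with $a=\omega$. □

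We can now create negative components one at a time.

**Lemma 3.3.** *Let $1\le l\le n-2$, and let $X$ be a field with $[X]\subset U_l$. Then $[P_*X]\subset U_{l+1}$ for some displacement $P$.*

*Proof.* For an $l$-element set $S\subset\{1,\dots,n\}$, put $C_S=\{\xi:\xi^{(i)}<0\text{ for all }i\in S\}$. For a family $\mathcal S$ of such sets, put

$$U(\mathcal S)=U_{l+1}\cup\bigcup_{S\in\mathcal S}C_S.$$

This open set is $U_l$ for the full family and $U_{l+1}$ for the empty family. It therefore suffices to prove the following: if $[X]\subset U(\mathcal S)$ and $S\in\mathcal S$, then $[P_*X]\subset U(\mathcal S\setminus\{S\})$ for some displacement $P$.

By compactness there is $\varepsilon>0$ such that each $\xi\in[X]$ has at least $l$ components $\le-\varepsilon$. Choose $A$ with $A\varepsilon>\|\xi\|$ on $[X]$. Let $\chi:R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-\varepsilon]$ and to $0$ on $[0,\infty)$. Define $v^{(i)}=0$ for $i\in S$, and

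$$v^{(j)}(\xi,\theta)=A\,\sigma_j(\theta)\big(1-\chi(\xi^{(j)})\big)\prod_{i\in S}\chi(\xi^{(i)})\qquad(j\notin S).$$

Fix $i_0\in S$, and let $a$ be the $i_0$-th coordinate vector. We check (3.1) for $\tilde\xi=\xi+\xi^{(i_0)}v(\xi,\theta)$, where $\xi\in[X]$.

*Case 1: $\xi\notin C_S$.* The product vanishes, so $\tilde\xi=\xi\in U(\mathcal S\setminus\{S\})$.

*Case 2: $\xi\in C_S$, and $\xi^{(j)}\le-\varepsilon$ for some $j\notin S$.* The components indexed by $S\cup\{j\}$ are unchanged, so $\tilde\xi\in U_{l+1}$.

*Case 3: $\xi\in C_S$, and $\xi^{(j)}>-\varepsilon$ for all $j\notin S$.* Then $\xi^{(i)}\le-\varepsilon$ for all $i\in S$, and the product equals $1$. Since $n-l\ge2$, some $j\notin S$ has $\sigma_j(\theta)=1$. If $\xi^{(j)}<0$, then $\tilde\xi^{(j)}\le\xi^{(j)}<0$. If $\xi^{(j)}\ge0$, then $\tilde\xi^{(j)}\le\xi^{(j)}-A\varepsilon<0$. The components indexed by $S$ are unchanged, so again $\tilde\xi\in U_{l+1}$.

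Lemma 3.1 now gives $P$. □

**Theorem 3.4.** *Let $n\ge3$ and $0\le\eta<1$. There are a real-analytic tame map $F:R^n\to R^n$ with $F(0)=0$ and a number $\rho>0$ with the following property. If $\|x_0\|\ge\rho$ and $x_0$ has a nonpositive component, then every run of Algorithm 2.1 with $m\le n-1$ satisfies*

$$\|x_k\|\ge2^k\|x_0\|,\qquad k=0,1,\dots. \tag{3.2}$$

*Proof.* We construct the inverse $G$ of $F$. At the points in question, $-F(x)$ will point almost along $\omega$. Every Jacobian of $G$ will send such a direction to a vector with $n-1$ large negative components.

*Step 1: construction.* Put $M=8/(1-\eta)$, $\Lambda=M+2\sqrt n$ and $N(w)=\sqrt{1+\|w\|^2}-1$. Define

$$Y(y)=e^{\mathrm i\omega^Ty}\in\Pi,\qquad V(y)=y+\Lambda N(Qy)\,\omega.$$

Then $Y$ is a field, and $V$ is tame with inverse $x\mapsto x-\Lambda N(Qx)\omega$. We have

$$V'(y)Y(y)=Y(y)+\Lambda\big(\nabla N(Qy)^TY(y)\big)\omega,$$

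and $\|\nabla N\|\le1$, so $V_*Y$ satisfies the hypothesis of Lemma 3.2. That lemma, followed by Lemma 3.3 for $l=1,\dots,n-2$, gives a displacement $P$ such that $H=P\circ V$ satisfies $[H_*Y]\subset U_{n-1}$. By compactness there is $c>0$ such that, for every $y$, at least $n-1$ components of $H'(y)Y(y)$ are $\le-c$.

Next put

$$C=\sup_y\|H'(y)\|,\qquad K=\frac{4C+8}{c(1-\eta)},\qquad T(y)=y-\mathrm iKY(y).$$

Since $\omega^TT(y)=\omega^Ty$, we have $Y\circ T=Y$. Hence $T$ is a displacement, with inverse $y\mapsto y+\mathrm iKY(y)$. Moreover $T'(y)d=d+K(\omega^Td)Y(y)$, and so

$$(H\circ T)'(y)d=H'(\tilde y)d+K(\omega^Td)\,H'(\tilde y)Y(\tilde y),\qquad\tilde y=T(y).$$

Convolve $H\circ T$ with a Gaussian probability density, and subtract a constant, to obtain a map $G$ with $G(0)=0$. The map $G$ is real-analytic, its derivatives of each positive order are bounded, and $G-H\circ T$ is bounded. As $(H\circ T)'$ is Lipschitz, $G'$ tends to it uniformly when the variance tends to zero. We may therefore assume that $G$ is tame and that $\|G'-(H\circ T)'\|\le\frac12$ everywhere.

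It follows that, for every $y$ and every $d$ with $\omega^Td\ge0$,

$$G'(y)d\ \text{ has at least }n-1\text{ components}\ \le\left(C+\tfrac12\right)\|d\|-Kc\,\omega^Td. \tag{3.3}$$

Let $F=G^{-1}$. It is real-analytic and tame, and $F(0)=0$. Since $P$ and $T$ are displacements and $V$ is Lipschitz, $G-V$ is bounded. Since $V^{-1}$ is Lipschitz, $F-V^{-1}$ is bounded as well. Also $|N(w)-\|w\||\le1$. Hence there is $B>0$ with

$$\big\|F(x)-x+\Lambda\|Qx\|\,\omega\big\|\le B\qquad\text{for all }x. \tag{3.4}$$

We take $\rho=MB$.

*Step 2: the right-hand side.* Let $\|x\|\ge\rho$ and $x^{(j)}\le0$ for some $j$. Write $x=\alpha\omega+Qx$. The $j$-th component shows that $\alpha\le\sqrt n\|Qx\|$. Thus $\lambda=\Lambda\|Qx\|-\alpha$ satisfies

$$\lambda\ge M\|Qx\|+|\alpha|\ge\|x\|.$$

By (3.4),

$$\|F(x)+\lambda\omega\|\le\|Qx\|+B\le2\lambda/M.$$

If $d=-F(x)+r$ with $\|r\|\le\eta\|F(x)\|$, we obtain

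$$\|d-\lambda\omega\|\le\frac{2\lambda}M+\eta\lambda\Big(1+\frac2M\Big)\le\Big(\eta+\frac4M\Big)\lambda=\frac{1+\eta}2\,\lambda.$$

Therefore $\|d\|\le2\lambda$ and $\omega^Td\ge(1-\eta)\lambda/2$.

*Step 3: one iteration.* For any $\hat x$, the solution of $F'(\hat x)s=d$ is $s=G'(F(\hat x))d$. By (3.3) and Step 2, all but at most one of its components are at most

$$(2C+1)\lambda-(2C+4)\lambda=-3\lambda.$$

An iteration from $x$ combines at most $n-1$ such vectors. So there is an index $j$ at which all of them are $\le-3\lambda$, and the same holds for their convex combination. The next iterate $x_+$ then satisfies

$$x_+^{(j)}\le\|x\|-3\lambda\le-2\|x\|.$$

Hence $x_+$ has a negative component and $\|x_+\|\ge2\|x\|\ge\rho$. Induction gives (3.2). □

Together with Proposition 2.1(i), this determines the number of Jacobian points required. For $n\ge3$ and any $\eta<1$, Algorithm 2.1 has a convergent run for every tame $F$ and every $x_0$ **if and only if $m\ge n$**.

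**Remark 3.1.** The equation in Theorem 3.4 is not hard to solve. It has one zero and uniformly bounded condition numbers, and Newton method with backtracking converges from every starting point [6]. By Remark 2.1, step lengths in $[1-\eta,1+\eta]$ do not help. Thus moving the Jacobian point cannot replace damping.

The affine invariant scheme of [9] replaces (1.2) by

$$F'(\hat x_k)s_k=-F(x_k)+F'(x_k)r_k,\qquad\|r_k\|\le\nu\|F'(x_k)^{-1}F(x_k)\|. \tag{3.5}$$

**Corollary 3.5.** *Let $n\ge3$. There are a tame map $F$, a starting point $x_0$ and $\nu>0$ such that (3.5) diverges for every choice of points and residuals. For some $L,\kappa$, this map satisfies*

$$\|F'(z)^{-1}[F'(x)-F'(y)]\|\le L\|x-y\|,\qquad\|F'(y)^{-1}F'(x)\|\le\kappa$$

*for all $x,y,z\in R^n$.*

*Proof.* Take $F$ and $x_0$ from Theorem 3.4 with $\eta=\frac12$. Put $\kappa=\sup\|F'\|\cdot\sup\|(F')^{-1}\|$ and $\nu=1/(2\kappa)$. Then (3.5) gives $\|F'(x_k)r_k\|\le\frac12\|F(x_k)\|$, so Theorem 3.4 applies. The two inequalities hold because $F$ is tame. □

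The second inequality also gives $\|F'(y)^{-1}F(x)\|\le\kappa\|F'(x)^{-1}F(x)\|$. So $F$ meets all the regularity hypotheses of [9, Theorem 3.4] on $R^n$, and the smallness condition of that theorem cannot be dropped for any choice of $\hat x_k$.

We turn to the rate of convergence. The next theorem includes the plane and applies to all consistent steps.

**Theorem 3.6.** *Let $n\ge2$, and let $p\ge2$ be an integer. There are a constant $c>0$ and a $C^{p-1}$ map $F:R^n\to R^n$, with Lipschitz derivative of order $p-1$, such that $F(0)=0$, $\|F'-I\|\le\frac12$ and the following holds. Every step $s$ from $x$ that is consistent with at most $n-1$ points satisfies*

$$\|x+s\|\ge c\min\{1,\|x\|\}^p. \tag{3.6}$$

*Proof.* Let $\chi\ge0$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$g_j(t)=\varepsilon\int_0^t\tau^{p-1}\beta_j(\log\tau)\chi(\tau)\,d\tau,\qquad F^{(j)}(x)=x^{(j)}+g_j(\|x\|).$$

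For $0<\|x\|\le2$, the derivative of order $l$ of $g_j(\|x\|)$ is $O(\varepsilon\|x\|^{p-l})$. For $\|x\|\ge2$ this function is constant. This gives the stated regularity, with $F'(0)=I$, and $\|F'-I\|\le\frac12$ for small $\varepsilon$.

For $0<t\le1$, integration over $[e^{-2\pi}t,t]$ gives $g_j(t)\ge ct^p$ with $c=2\pi\varepsilon e^{-2\pi p}$. Since $g_j$ is nondecreasing, $g_j(t)\ge c\min\{1,t\}^p$ for all $t\ge0$.

At each $t$, at most one of the numbers $g_j'(t)$ is nonzero. Given at most $n-1$ points, there is therefore an index $j$ such that the $j$-th row of $F'$ equals the $j$-th row of $I$ at all of them. Consistency gives $s^{(j)}=-F^{(j)}(x)$, that is, $(x+s)^{(j)}=-g_j(\|x\|)$. This proves (3.6). □

Iterating (3.6) shows that, from any $x_0\ne0$, neither the Q-order nor the R-order can exceed $p$. For $p=2$, this says that the order two of [9, Theorem 3.5] cannot be raised under its Lipschitz hypothesis, however the points of an exact run with $m<n$ are chosen. Proposition 2.1(ii) shows that the bound is attained for $p=2$ and $p=3$.

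## 4. Explicit examples

The first example gives a numerical bound on the semi-local constant. The second extends divergence to all consistent steps, in a larger dimension. The third shows that the local order stays finite even for a polynomial system. We write $x_+=x+s$, and $N$ is as in the proof of Theorem 3.4.

**Example 1.** Write $x=(z,p,q)\in R\times\mathbb C\times\mathbb C=R^5$, and put $\psi(t)=\mathrm i(1-e^{\mathrm it})$. Define

$$\varphi(x)=2N(p)+2N(q-\psi(z))-z,\qquad F(x)=\big(\varphi(x),\ p-\psi(\varphi(x)),\ q-\psi(z)\big). \tag{4.1}$$

This is a composition of three tame shears and a reflection, and $F(0)=0$. Let $x_0=F^{-1}(12.5,0,0)$. We claim that every exact run of Algorithm 1.1 satisfies

$$\|F(x_k)\|\ge12+2^{k-1}. \tag{4.2}$$

The first row of $F'(\hat x)s=-F(x)$ is $\varphi'(\hat x)s=-\varphi(x)$. The remaining rows then give

$$p_+=\psi(\varphi(x))-\psi'(\varphi(\hat x))\,\varphi(x),\qquad q_+=\psi(z)+\psi'(\hat z)(z_+-z).$$

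Since $|\psi'|=1$ and the range of $\psi$ is a unit circle through $0$,

$$\|p_+\|\ge\varphi(x)-2,\qquad\|q_+-\psi(z_+)\|\ge|z_+-z|-2. \tag{4.3}$$

Using $N(w)\ge\|w\|-1$, we find

$$\varphi(x_+)\ge2\varphi(x)+2|z_+-z|-z_+-12.$$

Put $E(x)=\varphi(x)-\max\{z,0\}$. Since $z_++\max\{z_+,0\}\le2\max\{z,0\}+2|z_+-z|$, it follows that

$$E(x_+)-12\ge2\big(E(x)-12\big).$$

At $x_0$ we have $z=2N(\psi(12.5))-12.5<0$, so $E(x_0)=12.5$. As $\|F\|\ge E$, this proves (4.2).

To estimate $h$, let $s=(s_z,s_p,s_q)$ solve $F'(x)s=(d_1,d_2,d_3)$. Back substitution gives

$$|s_p|\le|d_1|+|d_2|,\qquad|s_z|\le3|d_1|+2|d_2|+2|d_3|,\qquad|s_q|\le3|d_1|+2|d_2|+3|d_3|.$$

So we may take $\gamma^2=2+17+22=41$. For a unit vector $s$, the bounds $\|N'\|,\|N''\|\le1$ give

$$|\varphi's|\le3|s_z|+2|s_p|+2|s_q|\le\sqrt{17},$$

$$|\varphi''[s,s]|\le2|s_p|^2+2(|s_q|+|s_z|)^2+2s_z^2\le6.$$

Because $\psi''=\mathrm i\psi'$, we obtain $\|F''[s,s]\|^2\le36+(17^2+36)+1=362$. By polarization we may take $L=\sqrt{362}$. Hence

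$$h=12.5\cdot41\cdot\sqrt{362}<10^4.$$

Appending identity components extends the example to every $n\ge5$.

**Example 2.** Let $m\ge1$ and $n=2m+3$. Use (4.1) with $p,q\in R^{m+1}$ and

$$\psi^{(j)}(t)=\delta\int_0^{t/\delta}\sigma_j(\theta)\,d\theta,\qquad j=1,\dots,m+1,$$

where $\delta$ is so small that $\|\psi\|\le1$. Again $F$ is tame. Let $s$ be any step from $x$ that is consistent with $m$ points $\hat x_i$.

There is an index $j$ with $(\psi^{(j)})'(\varphi(\hat x_i))=1$ for all $i$. The function $p^{(j)}-\psi^{(j)}(\varphi)+\varphi$ is a sum of two components of $F$, and at every $\hat x_i$ it has the same gradient as $p^{(j)}$. Consistency gives

$$p_+^{(j)}=\psi^{(j)}(\varphi(x))-\varphi(x).$$

Likewise, there is an index $l$ with $(\psi^{(l)})'(\hat z_i)=1$ for all $i$, and consistency gives

$$q_+^{(l)}=\psi^{(l)}(z)+z_+-z.$$

So (4.3) holds, and (4.2) follows as before from $x_0=F^{-1}(12.5,0,0)$. Appending identity components covers every $n\ge2m+3$. In particular, on these maps no quadrature variant of Newton method with $m$ nodes converges from $x_0$, whatever its nodes and its real weights of sum one.

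**Example 3.** On $R^3$, let

$$F(x)=x+\big(\|x\|^2,\|x\|^4,\|x\|^6\big)^T.$$

Suppose that $0<\|x\|\le1$ and $F'(\hat x)s=-F(x)$. With $t=\|x\|^2$ and $\tau=\|\hat x\|^2$, this equation reads

$$v:=x_++(t,t^2,t^3)^T=-2(\hat x^Ts)\,(1,2\tau,3\tau^2)^T.$$

Hence $4v^{(1)}v^{(3)}=3(v^{(2)})^2$. If $\|x_+\|\le t^3/14$, then $v^{(j)}/t^j\in[13/14,15/14]$ for each $j$. This is impossible, because $4\cdot13^2>3\cdot15^2$. Therefore

$$\|x_+\|>\|x\|^6/14$$

for every $\hat x$. So no exact run of Algorithm 1.1 converges to the simple zero $0$ with order above six, unless it starts at $0$ or jumps to it from outside the unit ball.

## 5. Concluding remarks

A better tangent solves a scalar equation in one step, but this does not carry over to systems. For $n\ge3$, the smallness conditions of [9] cannot be removed by any choice of Jacobian points. A convex combination of modified Newton steps needs exactly $n$ points for a convergent run to exist from every start on every tame map. For $n\ge2$, the same number is needed for an exact run to guarantee a local order above two under a Lipschitz condition on $F'$.

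Three questions are not settled here.

1. In the plane, Lemma 3.2 is unavailable, and we do not know whether one point per step can always produce convergence.
2. For exact runs with one point and $n\ge5$, we have only located the best semi-local constant between $4$ and $10^4$.
3. For general consistent steps, we have proved divergence when $n\ge2m+3$, and we do not know whether $n\ge m+1$ suffices.

## References

1. R.A. Castro Marín, *Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations*, arXiv:2611.08801 (2026).
2. M.J. Colbrook, *Adversarial Wronskians: A proof of the Kung–Traub conjecture*, arXiv:2610.40660 (2026).
3. S. Conti, C. De Lellis and L. Székelyhidi Jr., *h-principle and rigidity for $C^{1,\alpha}$ isometric embeddings*, in: Nonlinear Partial Differential Equations, Abel Symp. **7**, Springer, 2012, 83-116.
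4. R.S. Dembo, S.C. Eisenstat and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., **19** (1982), 400-408.
5. H.G. Eggleston, *Convexity*, Cambridge University Press, 1958.
6. S.C. Eisenstat and H.F. Walker, *Globally convergent inexact Newton methods*, SIAM J. Optim., **4** (1994), 393-422.
7. M. Frontini and E. Sormani, *Third-order methods from quadrature formulae for solving systems of nonlinear equations*, Appl. Math. Comput., **149** (2004), 771-782.
8. M. Gromov, *Partial Differential Relations*, Springer, 1986.
9. P. Huang and A. Abduwali, *A modified inexact Newton method*, J. Appl. Math. & Informatics, **33** (2015), 127-143.
10. P. Jarratt, *Some fourth order multipoint iterative methods for solving equations*, Math. Comp., **20** (1966), 434-437.
11. N.H. Kuiper, *On $C^1$-isometric imbeddings I, II*, Indag. Math., **17** (1955), 545-556, 683-689.
12. R.M. McLeod, *Mean value theorems for vector valued functions*, Proc. Edinburgh Math. Soc., **14** (1965), 197-209.
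13. C. McMullen, *Families of rational maps and iterative root-finding algorithms*, Ann. of Math., **125** (1987), 467-493.
14. J.M. Ortega and W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, SIAM, Philadelphia, 2000.
15. C. Rourke and B. Sanderson, *The compression theorem I*, Geom. Topol., **5** (2001), 399-429.
16. G.W. Wasilkowski, *Can any stationary iteration using linear information be globally convergent?*, J. ACM, **27** (1980), 263-269.
17. W. Werner, *Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung*, Numer. Math., **32** (1979), 333-342.
18. N. Yudin and A. Gasnikov, *Optimal Gauss-Newton methods: Lower complexity bounds and matching algorithms for nonlinear systems*, arXiv:2612.00355 (2026).
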